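# A Short Proof and a Correction of the Extremal Source Key Rate Theorem for Secure Storage over Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure storage over a graph, the two endpoints of each edge must disclose either $M$ prescribed source symbols or none, and must hide all the others. Li recently stated a characterization of the graphs with source key capacity $1/M$, among those whose non-degenerate nodes have no common source. This condition always holds when $M=1$. We give a short, self-contained proof for this entire class. The converse reduces to one application of the chain rule along a path. The code is one explicit formula and needs no random coding.

Read literally, the original criterion fails in both directions on four-node graphs that contain degenerate nodes. We show that it becomes exact when applied to a subgraph that we call the core. For graphs without degenerate nodes the statement is unchanged.

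## I. Introduction

A secure storage code spreads $K$ independent source symbols over servers placed at the nodes of a graph. Each edge carries a label, which lists $M$ of the sources or is empty. Whoever reads both ends of an edge must learn the listed sources and nothing more. Hiding the other sources generally requires a random source key. The source key capacity $C$ measures how large a source symbol can be relative to this key.

Li and Sun [2] introduced the model and studied its storage rate. It extends conditional disclosure of secrets (CDS) [3], [5] to several secrets, and the key rate of CDS was studied in [4]. For the key rate of the general model, the main result is Li's Theorem 2 in [1], which contains Theorem 1 of that paper as the case $M=1$. It concerns graphs whose non-degenerate nodes have no common source, and it identifies *internal qualified edges* as the obstruction to $C=1/M$.

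The only proof we know is the one in [1], which adapts [2] and [3]. Its converse assumes the extremal rate and reaches a contradiction through five lemmas. These concern independence, node size, edge size, noise alignment and coded symbol alignment. Its code for general $M$ comes from random vectors and the Schwartz–Zippel lemma. Both [1] and [2] remark on the difficulty of choosing these vectors explicitly.

### Main Contributions

First, we shorten the converse. Lemma 1 and inequality (6) below are known [1, Lemmas 1 and 2], [2], and we reprove them in a few lines. The second is the classical share-size argument of secret sharing [6]. Following an unqualified path is the idea of [3]. Our simplification is to bound the conditional entropy of each step on the path directly by the amount of key in excess of $M$ source symbols. This removes the edge size lemma, both alignment lemmas, the case distinction between types of edges, and all asymptotic terms. It also gives an explicit gap below $1/M$ when the core has an internal qualified edge.

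Second, we make the code explicit. As in [2] and [3], each unqualified component receives one coefficient, and as in [1] and [2] the contributions of the sources are added. The change is that all coefficient vectors of one source are multiples of a single Vandermonde vector, of the kind used in Reed–Solomon codes [7]. Every decoding matrix is then a Vandermonde matrix with rescaled columns.

Third, we correct the treatment of degenerate nodes, without adding any hypothesis on the graph. The same tools also give a brief proof of the characterization of keyless storage in [1, Theorem 3].

## II. Problem Statement and Definitions

We use the model of [1]. The sources $W_1,\dots,W_K$ are uniform on $\mathbb F_q^{L}$, where $L\ge1$. The key $Z$ is uniform on $\mathbb F_q^{L_Z}$. These $K+1$ variables are independent, and entropy is measured in $q$-ary units. For $S\subseteq[K]=\{1,\dots,K\}$, write
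$$W_S=(W_k)_{k\in S},\qquad W=W_{[K]},\qquad W_{-k}=W_{[K]\setminus\{k\}}.$$

Let $G$ be a simple graph with $N$ nodes, none of them isolated, and fix $1\le M\le K$. Each edge $UV$ has a label $f(UV)\subseteq[K]$ of size $0$ or $M$. Each node stores a function of $(W,Z)$, of unrestricted size, denoted by the same letter as the node. These functions form a *secure storage code* if every edge $UV$, with $S=f(UV)$, satisfies
$$\text{(Correctness)}\qquad H(W_S\mid U,V)=0,\tag{1}$$
$$\text{(Security)}\qquad I(U,V;W_{[K]\setminus S}\mid W_S)=0.\tag{2}$$
The *source key capacity* is
$$C=\sup L/L_Z,\tag{3}$$
taken over all such codes. It is infinite if some code has $L_Z=0$.

### A. Graph Definitions

The first three definitions come from [1] and [2].

**Definition 1 (Qualified, Unqualified and Internal Edges).** An edge is *qualified* if its label is nonempty, and *unqualified* otherwise. An *unqualified path* uses only unqualified edges. The *unqualified components* are the connected components left when all qualified edges are deleted. A qualified edge is *internal* if both endpoints lie in the same unqualified component.

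**Definition 2 (Characteristic Graph).** For a subgraph $Q$ of $G$ and $k\in[K]$, the graph $Q^{[k]}$ is $Q$ with each label $f(e)$ replaced by $f(e)\cap\{k\}$.

**Definition 3 (Common Sources and Degenerate Nodes).** The set $\mathcal C(V)$ of *common sources* of $V$ is the intersection of the labels of all edges of $G$ at $V$. The node is *degenerate* if those labels are all equal. The non-degenerate nodes induce the subgraph $\widetilde G$.

**Definition 4 (Core).** A *core node* is an endpoint of a qualified edge of $\widetilde G$. The *core* $G_*$ is the subgraph of $G$ induced by the core nodes.

Common sources and degeneracy are always evaluated in $G$ itself.

## III. Results

### A. Arbitrary $M$ and Extremal Graphs with $C=1/M$

**Theorem 1.** *Suppose that $\mathcal C(V)=\emptyset$ for every non-degenerate node $V$ of $G$. Then $C=1/M$ if and only if the core $G_*$ is nonempty and no $G_*^{[k]}$, $k\in[K]$, has an internal qualified edge.*

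*Moreover, if $G_*$ is empty, then $C=\infty$. If the endpoints of a qualified edge of some $G_*^{[k]}$ are joined in $G_*^{[k]}$ by an unqualified path with $d$ edges, then*
$$C\le\Big(M+\frac1{d-1}\Big)^{-1}<\frac1M .$$

**Remark 1.** For $M=1$ the theorem applies to every graph. A non-degenerate node meets two different labels, and different sets of size at most one are disjoint.

**Remark 2 (Relation to the statement in [1]).** Theorem 2 of [1] makes the same assumption on common sources and requires $\widetilde G$ to be nonempty. It asserts that $C=1/M$ exactly when no $G^{[k]}$ has an internal qualified edge.

Every non-degenerate node lies on a qualified edge of $G$. So if $G$ has no degenerate node, then $G_*=G$ and the two criteria coincide.

For general $G$, the proof in [1] first passes to $\widetilde G$. In its Lemma 2 it then takes each node of $\widetilde G$ to lie on a qualified edge of $\widetilde G$. This says precisely that $G_*=\widetilde G$, and in that case Theorem 1 is the statement that the proof addresses.

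Examples 1 and 2 show that the original statement can fail when $G_*\ne\widetilde G$, whether it is read on $G$ or on $\widetilde G$. Theorem 1 decides whether $C=1/M$ for every graph in the original class. It therefore yields the original statement on every graph for which that statement is true.

**Example 1 (The original condition is not sufficient).** Let $K=M=1$, and let $G$ be the path $V_1V_2V_3V_4$ with successive labels $\{1\},\emptyset,\{1\}$. Then $\widetilde G$ is the edge $V_2V_3$, and no qualified edge is internal. However,
$$V_1=V_4=W_1,\qquad V_2=V_3=0$$
is a code with no key, so $C=\infty$. The core is empty.

**Example 2 (The original condition is not necessary).** Let $K=M=1$. Take qualified edges $V_1V_3$ and $V_2V_4$, and unqualified edges $V_1V_2$ and $V_2V_3$. Then $\widetilde G$ is the triangle $V_1V_2V_3$, and $V_1V_3$ is internal in both $G^{[1]}$ and $\widetilde G^{[1]}$. However,
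$$V_1=Z,\qquad V_2=0,\qquad V_3=Z+W_1,\qquad V_4=W_1$$
is a code of rate $1$. The core is the single edge $V_1V_3$, and $C=1$.

The last example illustrates the general construction.

**Example 3.** Let $K=3$ and $M=2$, and let $G$ be the complete graph on four nodes. Label $V_1V_2$ and $V_3V_4$ by $\{2,3\}$, label $V_1V_3$ and $V_2V_4$ by $\{1,3\}$, and label the other two edges by $\{1,2\}$. Take $W_k\in\mathbb F_5$, $Z\in\mathbb F_5^2$ and $\mathbf a_k=(1,k)$, and store
$$\begin{aligned}
V_1&=Z, & V_2&=Z+W_2\mathbf a_2+W_3\mathbf a_3,\\
V_3&=Z+W_1\mathbf a_1+W_3\mathbf a_3,\quad & V_4&=Z+W_1\mathbf a_1+W_2\mathbf a_2 .
\end{aligned}$$
Each node alone is masked by $Z$. The difference across an edge involves only the two sources in its label, and it determines them. For instance, $V_3-V_4=W_3\mathbf a_3-W_2\mathbf a_2$. The rate is $1/2$.

Theorem 1 is proved in Section IV.

### B. Arbitrary $M$ and Graphs That Need No Source Key

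The following result is [1, Theorem 3]. It makes no assumption on common sources, and we reprove it in Section V.

**Theorem 2.** *A code with $L_Z=0$ exists if and only if $f(UV)=\mathcal C(U)\cup\mathcal C(V)$ for every edge $UV$.*

## IV. Proof of Theorem 1

### A. Proof of the "Only If" Part

Fix any code. We use security only in the following form:
$$I(W_k;\,U,V,W_{-k})=0\qquad\text{for every edge } UV \text{ and every } k\notin f(UV).\tag{4}$$
Indeed, since the sources are independent, the left side equals $I(W_k;U,V\mid W_{-k})$. This is the last term when (2) is expanded by the chain rule with $W_k$ placed last.

**Lemma 1.** *In any code over any graph, every node satisfies*
$$I(V;W\mid W_{\mathcal C(V)})=0.\tag{5}$$

*Proof.* Expand by the chain rule over the indices $k\notin\mathcal C(V)$. The term for $k$ has the form $I(V;W_k\mid W_T)$ with $k\notin T$, so it is at most $I(W_k;V,W_{-k})$. Some edge at $V$ omits $k$ from its label, so this is zero by (4). ∎

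**Key size.** Let $V$ be a core node, and choose a qualified edge $UV$ of $\widetilde G$. By hypothesis $\mathcal C(U)=\mathcal C(V)=\emptyset$, so by (5) each of $U$ and $V$ is independent of $W$. Together with (1), this gives
$$H(V\mid W)=H(V)\ge I(V;W\mid U)=I(U,V;W)\ge ML.\tag{6}$$
For any node $V'$, the pair $(V,V')$ is a function of $(W,Z)$, so $H(V,V'\mid W)\le L_Z$. Subtracting (6), we obtain
$$0\le H(V'\mid V,W)\le L_Z-ML.\tag{7}$$
In particular, $C\le1/M$ whenever the core is nonempty.

**Internal edges.** Let $U_0,\dots,U_d$ be an unqualified path in $G_*^{[k]}$ such that $U_0U_d$ is an edge with $k\in f(U_0U_d)$. Since $G$ is simple, $d\ge2$. Then
$$\begin{aligned}
L&=H(W_k\mid U_0,U_1,W_{-k}) &&\text{by (4) on } U_0U_1\\
&\le H(U_2,\dots,U_d\mid U_0,U_1,W_{-k}) &&\text{by (1) on } U_0U_d\\
&\le\sum_{i=1}^{d-1}H(U_{i+1}\mid U_i,W_{-k}) &&\text{by the chain rule}\\
&=\sum_{i=1}^{d-1}H(U_{i+1}\mid U_i,W) &&\text{by (4) on } U_iU_{i+1}\\
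&\le(d-1)(L_Z-ML) &&\text{by (7).}
\end{aligned}\tag{8}$$
Thus every code has $L_Z/L\ge M+1/(d-1)$, which is the stated bound on $C$. The case of an empty core is settled by the construction below.

### B. Proof of the "If" Part

Assume that no $G_*^{[k]}$ has an internal qualified edge. The core may be empty.

**Code construction.** For the given $q$, choose $L$ with $q^L\ge\max(K,N)$. Regard each source as an element of $\mathbb F=\mathbb F_{q^L}$. Let $Z$ be uniform on $\mathbb F^M$, so that $L_Z=ML$. Choose distinct $\alpha_1,\dots,\alpha_K\in\mathbb F$ and put
$$\mathbf a_k=(1,\alpha_k,\dots,\alpha_k^{M-1}).$$
Any $M$ of these vectors form a Vandermonde matrix and are linearly independent.

For each $k$, assign distinct elements of $\mathbb F$ to the unqualified components of $G_*^{[k]}$. Let $c_k(V)$ be the element assigned to the component of $V$. An unqualified edge stays within a component, and by assumption a qualified edge does not. So for every edge $UV$ of $G_*$,
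$$c_k(U)\ne c_k(V)\iff k\in f(UV).\tag{9}$$
The code is
$$V=\begin{cases}Z+\sum_{k=1}^K c_k(V)\,W_k\,\mathbf a_k & \text{if } V \text{ is a core node},\\[2pt] W_{\mathcal C(V)} & \text{otherwise},\end{cases}\tag{10}$$
where $W_\emptyset$ is a constant. Each core symbol is independent of $W$, because $Z$ is uniform and independent of $W$.

**Correctness and security.** Let $UV$ be an edge with label $S$. It suffices to find a variable $X$, independent of $W$, such that $(U,V)$ and $(W_S,X)$ determine each other. Then (1) is immediate, and the left side of (2) is at most $I(X;W)=0$.

- *Both endpoints are core nodes.* By (9),
$$U-V=\sum_{k\in S}\big(c_k(U)-c_k(V)\big)\,W_k\,\mathbf a_k .$$
The coefficients $c_k(U)-c_k(V)$ are nonzero, and the vectors $\mathbf a_k$, $k\in S$, are linearly independent. Hence $U-V$ and $W_S$ determine each other. Take $X=V$.

- *At most one endpoint is a core node.* An endpoint outside the core stores only sources from $W_S$. If $S\ne\emptyset$, then some endpoint is degenerate, since otherwise both would be core nodes. That endpoint stores all of $W_S$. So, whether or not $S$ is empty, the endpoints outside the core together store exactly $W_S$. Take $X$ to be the core endpoint if there is one, and a constant otherwise.

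If the core is nonempty, (10) has rate $1/M$, and (7) gives $C=1/M$. If the core is empty, (10) does not use $Z$, so $C=\infty$. This proves Theorem 1. ∎

## V. Proof of Theorem 2

### A. Proof of the "Only If" Part

If $L_Z=0$, every node has $H(V\mid W)=0$, and (5) then gives $H(V\mid W_{\mathcal C(V)})=0$. By (1), $W_{f(UV)}$ is therefore a function of $W_{\mathcal C(U)\cup\mathcal C(V)}$ for each edge $UV$. The sources are independent and nonconstant, so $f(UV)\subseteq\mathcal C(U)\cup\mathcal C(V)$. The reverse inclusion holds by definition.

### B. Proof of the "If" Part

Store $W_{\mathcal C(V)}$ at each node $V$. The endpoints of an edge $UV$ then hold exactly $W_{f(UV)}$. ∎

## VI. Discussion

The converse has a simple interpretation. Once the sources are known, a core node accounts for all but at most $L_Z-ML$ symbols of the key. Given $W_{-k}$, each step along a core path that hides $W_k$ can therefore add at most that much entropy. If the ends of the path must disclose $W_k$, the steps together have to supply $L$ symbols.

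For $K=M=1$, inequality (8) reads $C\le(d-1)/d$. In [4, Theorem 2] this bound is given for linear CDS schemes, together with a sharper linear bound when a certain covering parameter is finite. For paths in the core, (8) establishes $(d-1)/d$ without any linearity assumption.

We do not determine the exact capacity when the core has an internal qualified edge. As in [1], the characterization of $C=1/M$ does not cover graphs in which a non-degenerate node has a common source. That hypothesis enters our proof only through (6).

## References

Theorem and lemma numbers for [1]–[4] refer to the arXiv versions.

[1] Z. Li, "On the extremal source key rates for secure storage over graphs," arXiv:2601.07340, 2026.

[2] Z. Li and H. Sun, "On extremal rates of secure storage over graphs," *IEEE Trans. Inf. Forensics Security*, vol. 18, pp. 4721–4731, 2023. arXiv:2204.06511.

[3] Z. Li and H. Sun, "Conditional disclosure of secrets: A noise and signal alignment approach," *IEEE Trans. Commun.*, vol. 70, no. 6, pp. 4052–4062, 2022. arXiv:2002.05691.

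[4] Z. Li, S. Qin, X. Zhang, J. Fan, H. Chen, and G. Caire, "Graph-theoretic characterization of the noise capacity of conditional disclosure of secrets," arXiv:2510.22671, 2025.

[5] Y. Gertner, Y. Ishai, E. Kushilevitz, and T. Malkin, "Protecting data privacy in private information retrieval schemes," in *Proc. 30th ACM Symp. Theory of Computing*, 1998, pp. 151–160.

[6] E. D. Karnin, J. W. Greene, and M. E. Hellman, "On secret sharing systems," *IEEE Trans. Inf. Theory*, vol. 29, no. 1, pp. 35–41, 1983.

[7] I. S. Reed and G. Solomon, "Polynomial codes over certain finite fields," *J. Soc. Ind. Appl. Math.*, vol. 8, no. 2, pp. 300–304, 1960.
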